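# Efficient integration measures for minimum cumulative power divergence estimation of copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula parameter can be estimated by integrating a power loss between the empirical and the model copula against a fixed measure. We ask which measure is best, and whether it gives a semiparametrically efficient estimator. For ordered one-parameter bivariate families, the smallest attainable variance is determined by a projection of the score onto a cone of supermodular functions, and it does not depend on the power. The same bound holds for every regular estimator that never decreases when a discordant pair is made concordant. We then decide when this bound equals the semiparametric one. It does so at every Gaussian copula, at no Clayton or Gumbel copula with positive dependence, and at a Frank copula exactly when $|\theta|\le\theta_F$, for a threshold $\theta_F\in(1.59,2)$. In particular, an efficient estimator of the Clayton or Gumbel parameter must sometimes report weaker dependence after the sample has become more concordant. When a known fraction of independence is mixed into the Frank model, the best efficiency among monotone estimators tends to zero as the dependence grows.

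## 1 Introduction

An estimator that compares distribution functions needs a rule for weighting the points at which they are compared. Okhrin and Zografos (2026) study the cumulative power divergence with a fixed integration measure and use Lebesgue measure for copulas. Eguchi and Kato (2025) integrate the same loss against the copula itself. The two choices give different estimators. It is therefore natural to ask what the best measure achieves, and whether any information is still lost when that measure is used.

On the real line, suitable weights can make Cramér–von Mises estimators efficient (Boos 1981; Parr and de Wet 1981). For copulas with unknown margins the benchmark is harder to handle, because the efficient score is defined through coupled Sturm–Liouville equations (Bickel et al. 1993, Section 4.7). Klaassen and Wellner (1997) solve them for the Gaussian family, and Maguluri (1993) gives an algorithm for the information bound in the Clayton model. Genest and Werker (2002) give conditions for the efficiency of pseudo-likelihood, while Chen et al. (2006) construct efficient sieve estimators.

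The present paper determines the best variance over all integration measures and shows that it is efficient precisely when the efficient score is supermodular. Our main result settles this condition for the three families in the simulations of Okhrin and Zografos (2026), without solving the Sturm–Liouville equations. The condition fails throughout the Clayton and Gumbel families, and it holds in the Frank family up to a sharp threshold. When it fails, the loss is shared by all regular estimators that are monotone in concordance.

Apart from the two divergence papers, the closest work is the following. Genest and Segers (2010) observe that the derivative of a nondecreasing copula functional is a positive measure, and use this to compare known and estimated margins. Koike and Hofert (2020) compare asymptotic variances within a class of concordance measures. Feng et al. (2024) find the best convex $M$-estimator in regression by projecting the score onto the decreasing functions. Our projection is a bivariate analogue of theirs, with the margins as nuisance parameters. The orderings induced by exchanging discordant pairs are studied by Tchen (1980) and Block et al. (1990), and Schriever (1987) proves stochastic monotonicity of rank statistics under a stronger dependence order. To our knowledge, neither the information bound for monotone copula estimators nor the classification below has been obtained before.

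Section 2 recalls the criterion and the semiparametric benchmark. Section 3 gives the optimal measure and the general bound. Section 4 treats specific families, and Section 5 concludes. All proofs are in Appendix A.

## 2 The cumulative power criterion

### 2.1 From the integration measure to the variance

Let $\{C_\vartheta:\vartheta\in\Theta\}$ be bivariate copulas indexed by an open interval, and let $\mathcal D=(0,1)^2$. We observe $n$ independent pairs with copula $C=C_\theta$ and unknown continuous margins. In all calculations the true margins are taken to be uniform. Write $c$ for the density and $\ell=\log c$. A dot denotes a derivative in the parameter, and $C_j,\ell_j$ denote derivatives in the $j$th coordinate. Norms and inner products are those of $L^2(C)$, and $L_0^2$ is its centered subspace. The statements of this section hold under the conditions of Section 3.

Let $\widehat C_n$ be the rank-based empirical copula. For a power $a>0$ and a finite nonzero measure $\mu$ on $\mathcal D$, the estimator of Okhrin and Zografos (2026) minimizes

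$$
V_n(\vartheta)=\int\Big\{C_\vartheta^{1+a}-\Big(1+\frac1a\Big)C_\vartheta^a\,\widehat C_n\Big\}\,d\mu. \tag{1}
$$

We take the smallest minimizer over a compact interval with $\theta$ in its interior. Put $d\nu=C^{a-1}\dot C\,d\mu$, and call $\mu$ *admissible* if $\nu$ is finite. For $w=(u,v)\in\mathcal D$, let

$$
\phi_w(U,V)=\mathbf 1(U\le u,V\le v)-C(w)-C_1(w)\{\mathbf 1(U\le u)-u\}-C_2(w)\{\mathbf 1(V\le v)-v\}.
$$

With $\psi_\nu=\int\phi_w\,d\nu(w)$, their rank-based sandwich variance takes the form

$$
\sigma^2(a,\mu)=\|\psi_\nu\|^2\Big/\Big(\int\dot C\,d\nu\Big)^2. \tag{2}
$$

Only compactly supported measures are needed in our construction, and for them (2) requires no domination assumptions. Indeed, $\sqrt n(\widehat C_n-C)(w)=n^{-1/2}\sum_i\phi_w(U_i,V_i)+o_P(1)$ uniformly in $w$ (Segers 2012, Proposition 3.1). The minimizer is consistent, and a Taylor expansion of $V_n'=0$ shows that it is asymptotically linear with influence function $\psi_\nu/\int\dot C\,d\nu$.

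### 2.2 The semiparametric benchmark

Let $\mathcal H$ consist of the absolutely continuous $H$ on $[0,1]$ with $H(0)=H(1)=0$ and finite norm $(\int H'^2)^{1/2}$. The scores for the margins are

$$
O_1H=H'(u)+\ell_1H(u),\qquad O_2H=H'(v)+\ell_2H(v),\qquad H\in\mathcal H.
$$

They span a closed subspace $\mathcal T$ of $L_0^2$. The efficient score $\ell^*$ is the projection of $\dot\ell$ onto $\mathcal T^\perp$, and $I^*=\|\ell^*\|^2$ is the efficient information.

An estimator $T_n$ is *regular with limit $Z$* if $\sqrt n(T_n-\theta)-t$ converges in law to $Z$ under sampling from

$$
C_{\theta+t/\sqrt n}\{u+H_1(u)/\sqrt n,\ v+H_2(v)/\sqrt n\}, \tag{3}
$$

for all $t\in\mathbb R$ and $H_1,H_2\in C_c^\infty(0,1)$. For a rank statistic, $H_1$ and $H_2$ play no role. A regular estimator is *efficient* if $Z\sim N(0,1/I^*)$.

## 3 The optimal measure and the bound for monotone estimators

We use the following conditions. Throughout, $M$ denotes a finite constant whose value may change.

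**(R1)** The function $C_\vartheta(u,v)$ is smooth on $\Theta\times\mathcal D$, with $c_\vartheta>0$ and $\dot C_\vartheta>0$. The family is differentiable in quadratic mean at $\theta$. The derivatives $C_1$ and $C_2$ are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively.

**(R2)** $E(\ell_1^2\mid U=u)\le M\{u(1-u)\}^{-2}$, and likewise in the second coordinate.

**(R3)** There is a continuous $r>0$ on $(0,1)$, integrable at neither endpoint, such that $r(u)\min(C_2,1-C_2)\le c$ and $r(v)\min(C_1,1-C_1)\le c$.

Condition (R2) is the usual one for boundedness of $O_1$ and $O_2$; see Segers et al. (2014). Condition (R3) permits truncation near the boundary. All three are verified for our examples in Appendix A.3.

Call $\psi\in L_0^2$ *supermodular* if its distributional derivative $\partial_u\partial_v\psi$ is a nonnegative measure on $\mathcal D$. Let $\mathcal K$ be the closed convex cone of supermodular functions orthogonal to $\mathcal T$. Let $\psi_+$ be the projection of $\dot\ell$ onto $\mathcal K$, and set

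$$
I_+=\|\psi_+\|^2,\qquad \nu_+=\partial_u\partial_v\psi_+.
$$

By (R3) there are $\chi_N\in C_c^\infty(0,1)$ with $0\le\chi_N\le1$, $\chi_N\to1$ pointwise and $|\chi_N'|\le r/N$.

**Theorem 1 (Optimal integration measure).** *Under (R1)–(R3), $I_+>0$ and, for every $a>0$,*

$$
\inf_{\mu\text{ admissible}}\sigma^2(a,\mu)=\lim_{N\to\infty}\sigma^2(a,\mu_N)=\frac1{I_+},\qquad d\mu_N=\chi_N(u)\chi_N(v)\,\frac{C^{1-a}}{\dot C}\,d\nu_+.
$$

*Moreover, $I^*-I_+=\|\ell^*-\psi_+\|^2$. Thus $I_+=I^*$ if and only if $\ell^*$ is supermodular.*

Call a symmetric statistic *monotone* if it does not decrease when two observations $(x,y')$ and $(x',y)$, with $x<x'$ and $y<y'$, are replaced by $(x,y)$ and $(x',y')$. Estimators obtained by inverting Kendall's tau, Spearman's rho or the normal scores correlation are monotone.

The minimizer of (1) is monotone as well. An exchange raises $\widehat C_n$ pointwise, so it adds a nonincreasing function of $\vartheta$ to $V_n$, and this cannot move the smallest minimizer to the left.

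**Theorem 2 (Monotone estimators).** *Assume (R1)–(R3). Let $T_n$ be regular with limit $Z$, and monotone for infinitely many $n$. Then $Z$ has the law of $g(Z_0)$, where $Z_0$ is standard normal and $g(x)-g(y)\ge(x-y)/\sqrt{I_+}$ for $x>y$. In particular,*

$$
\operatorname{Var}Z\ge1/I_+,\qquad P(|Z|\le z)\le2\Phi(z\sqrt{I_+})-1\quad(z>0).
$$

The theorem assumes neither asymptotic linearity nor dependence on ranks alone. The estimators based on $\mu_N$ are regular by Le Cam's third lemma, so the bound is sharp. Hence, at a given $\theta$, no regular monotone estimator improves on the family (1).

## 4 Standard copula families

### 4.1 When an efficient measure exists

The Clayton and Gumbel copulas have the form $\Psi\{\Psi^{-1}(u)+\Psi^{-1}(v)\}$, with $\Psi(s)=(1+s)^{-1/\theta}$ and $\Psi(s)=\exp(-s^{1/\theta})$, respectively. The Frank copula is

$$
C_\theta(u,v)=-\frac1\theta\log\Big\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big\},
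$$

with independence at $\theta=0$.

**Theorem 3 (Classification).**

1. *In the Gaussian family, $I_+=I^*$ for every $\theta\in(-1,1)$.*
2. *In the Clayton family, $I_+<I^*$ for every $\theta>0$.*
3. *In the Gumbel family, $I_+<I^*$ for every $\theta>1$.*
4. *In the Frank family, $I_+=I^*$ if and only if $|\theta|\le\theta_F$. Here $\theta_F\in(1.59,2)$ is the unique positive solution of*

$$
1+\theta^2I^*(\theta)=\frac{\theta}{2(1-e^{-\theta})}. \tag{4}
$$

Part 1 follows at once from Klaassen and Wellner (1997). With $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, their efficient score is a positive multiple of $xy-\theta(x^2+y^2)/2$, which is supermodular. Here $\nu_+$ is proportional to Lebesgue measure on the normal scale. For the Frank family with $|\theta|\le\theta_F$, the proof gives $d\nu_+=2(1+\theta\ell^*)\,dC$.

The threshold $\theta_F$ corresponds to a Kendall's tau between $0.17$ and $0.22$. Okhrin and Zografos (2026) simulate the Clayton, Gumbel and Frank families at $\tau\in\{0.1,0.3,0.5,0.9\}$. Of these twelve copulas, only Frank with $\tau=0.1$ allows the semiparametric bound to be approached by a choice of measure. At the other eleven, Theorem 2 shows that every efficient estimator fails to be monotone for all sufficiently large $n$.

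### 4.2 Contamination by independence

The same simulations mix the copula with independence. Suppose that the mixing fraction is known and included in the model, so that contamination causes no asymptotic bias. The loss due to monotonicity can then be arbitrarily large.

**Proposition 4 (Unbounded loss).** *Consider the model $(1-\varepsilon)C_\theta(u,v)+\varepsilon uv$, where $C_\theta$ is the Frank copula and $\varepsilon\in(0,1/2]$ is known. There is an absolute constant $M$ such that, for all $\theta>0$,*

$$
I_+/I^*\le M/(\varepsilon\theta).
$$

Kendall's tau of the clean component satisfies $1-\tau\sim4/\theta$ as $\theta\to\infty$. The efficiency is therefore $O\{(1-\tau)/\varepsilon\}$ for every power, every measure and every other regular monotone estimator.

## 5 Concluding remarks

Once the measure is optimized, the power has no effect on first-order precision, and the cumulative criterion uses all the information available to monotone estimators. Whether this is all the information in the model depends on the family and, for Frank copulas, on the strength of dependence.

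The optimality is local, since $\mu_N$ depends on $\theta$. Theorem 3 establishes strict gaps but does not measure them, and they may be numerically small. Computing these gaps, and treating vector parameters or higher dimensions, are left open.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We use Hardy's inequality

$$
\int_0^1\frac{H(z)^2}{\min(z,1-z)^2}\,dz\le4\int_0^1H'(z)^2\,dz,\qquad H\in\mathcal H. \tag{5}
$$

Together with (R2), it shows that $O_1$ and $O_2$ are bounded. For $s\in L_0^2$ put $G_s(u,v)=\int_0^u\int_0^v sc$. Then

$$
\langle s,\phi_w\rangle=G_s(u,v)-C_1(w)G_s(u,1)-C_2(w)G_s(1,v). \tag{6}
$$

Since $cO_1H=\partial_u(cH)$, we have $G_{O_1H}=H(u)C_1(u,v)$, and similarly for $O_2$. Hence $\phi_w\perp\mathcal T$. It also follows that $s=O_1H_1+O_2H_2$ satisfies

$$
E(s\mid U)=H_1'(U),\qquad E(s\mid V)=H_2'(V). \tag{7}
$$

Thus $\mathcal T$ is closed, and $Ps=s-O_1G_s(\cdot,1)-O_2G_s(1,\cdot)$ defines a bounded operator. It satisfies $s-Ps\in\mathcal T$, and $G_{Ps}$ vanishes on the boundary of the square.

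**The lower bound.** Differentiability in quadratic mean gives $G_{\dot\ell}=\dot C$, so $\langle\dot\ell,\phi_w\rangle=\dot C(w)>0$. The mixed derivative of $\phi_w$ is the point mass at $w$. Therefore $\psi_\nu\in\mathcal K$ and

$$
0<\int\dot C\,d\nu=\langle\dot\ell,\psi_\nu\rangle\le\langle\psi_+,\psi_\nu\rangle\le\|\psi_+\|\,\|\psi_\nu\|.
$$

This gives $I_+>0$ and $\sigma^2(a,\mu)\ge1/I_+$.

**Attainment.** Suppose that $G_s$ vanishes on the boundary. Then

$$
c^{-1}\partial_u\partial_v\{\chi_N(u)G_s\}=\chi_N(u)s+c^{-1}\chi_N'(u)\,\partial_vG_s.
$$

For almost every $v$, regard $\partial_vG_s$ as a function of $z=C_2(u,v)$. It vanishes at $z=0,1$ and has derivative $s$, and $dz=c\,du$. By (R3) and (5), the last term in the display has norm at most $2\|s\|/N$. Repeating the argument in the second coordinate, we find that $S_Ns=c^{-1}\partial_u\partial_v\{\chi_N(u)\chi_N(v)G_s\}$ satisfies

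$$
\|S_Ns-\chi_N(u)\chi_N(v)s\|\le8\|s\|/N.
$$

Let $d\nu_N=\chi_N(u)\chi_N(v)\,d\nu_+$. For any $s\in L_0^2$, (6) gives

$$
\langle\psi_{\nu_N},s\rangle=\int\chi_N(u)\chi_N(v)G_{Ps}\,d\nu_+=\langle\psi_+,S_NPs\rangle.
$$

The second equality follows by mollifying the integrand, which is continuous, has compact support and has a square-integrable mixed derivative. Since $\langle\psi_+,s\rangle=\langle\psi_+,Ps\rangle$, we obtain

$$
\|\psi_{\nu_N}-\psi_+\|\le\|P\|\big[\|\{1-\chi_N(u)\chi_N(v)\}\psi_+\|+8\|\psi_+\|/N\big]\longrightarrow0.
$$

As $\langle\dot\ell,\psi_+\rangle=I_+$, it follows that $\sigma^2(a,\mu_N)\to1/I_+$.

Finally, $\mathcal K\subset\mathcal T^\perp$, so $\psi_+$ is also the projection of $\ell^*$ onto $\mathcal K$. Hence $\ell^*-\psi_+\perp\psi_+$, which proves the remaining assertions. ∎

### A.2 Proof of Theorem 2

Pass to the subsequence on which $T_n$ is monotone. Say that densities $p_n$ have score $s\in L_0^2$ if $\sqrt n(\sqrt{p_n}-\sqrt c)\to s\sqrt c/2$ in $L^2(du\,dv)$. Every $s\in L_0^2$ arises in this way. Fix $z$ and define

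$$
\beta(s)=\limsup_n P_{p_n}\{\sqrt n(T_n-\theta)>z\}.
$$

The Hellinger bound for product measures shows that $\beta$ is well defined and that $|\beta(s)-\beta(s')|\le\|s-s'\|$.

Let $J<J'$ be compact intervals of equal length in $(0,1)$, and let $L<L'$ be another such pair. Put $R_1=J\times L$, $R_2=J'\times L'$, $R_3=J\times L'$ and $R_4=J'\times L$, with common area $m$. Let $\mathcal B$ be the convex cone generated by the functions

$$
b=\lambda\,(\mathbf 1_{R_1}+\mathbf 1_{R_2}-\mathbf 1_{R_3}-\mathbf 1_{R_4})/c,\qquad\lambda>0.
$$

**Step 1: $\beta(s+b)\ge\beta(s)$ for $b\in\mathcal B$.** It suffices to treat a generator $b$ and a bounded $s$. Take $p_n=c(1+s/\sqrt n)$ and $p_n'=p_n+cb/\sqrt n$. Choose $\kappa>0$ such that $p_n\ge\kappa$ on the four rectangles for large $n$. Then $p_n$ is a mixture of the uniform laws on the $R_j$, each with weight $\kappa m$, and a remainder. The density $p_n'$ is a mixture of the same components, with the four weights changed to $\kappa m\pm\lambda m/\sqrt n$.

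Draw a sample from $p_n$ with its component labels, and let $N_1,\dots,N_4$ be the counts. Put $k_n=\lfloor\lambda m\sqrt n\rfloor$. With probability tending to one, $N_3,N_4\ge k_n$. Choose $k_n$ points at random from each of components 3 and 4, pair them, and exchange second coordinates within each pair. This produces $k_n$ independent uniform points in each of $R_1$ and $R_2$, and $T_n$ does not decrease.

Given the new counts, the unordered sample has the same conditional law as under $p_n'$. It remains to compare the counts. The totals $(N_1+N_3,N_2+N_4)$ are unchanged and have the same law under both densities. Given the totals, $N_1$ and $N_2$ are independent binomials, with success probability $1/2$ under $p_n$ and $1/2+\lambda/(2\kappa\sqrt n)$ under $p_n'$. The means differ by $k_n+o_P(\sqrt n)$. By the de Moivre–Laplace local limit theorem, the shifted counts under $p_n$ are within $o(1)$ in total variation of the counts under $p_n'$. This proves Step 1.

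**Step 2: approximation of $\psi_+$.** Suppose that $\langle\psi,b\rangle\ge0$ for all $b\in\mathcal B$. Shrinking the rectangles shows that each mixed difference of $\psi$ with positive increments is nonnegative almost everywhere, so $\psi$ is supermodular. Hence the polar cone of $\mathcal T-\mathcal B$ is contained in $\mathcal K$.

Since $\dot\ell-\psi_+$ belongs to the polar cone of $\mathcal K$, the bipolar theorem places it in the closure of $\mathcal T-\mathcal B$. Thus, for $t>0$,

$$
t\psi_+=\lim_k\,(t\dot\ell+h_k+b_k),
$$

where $b_k\in\mathcal B$ and each $h_k$ has the form $O_1H_1+O_2H_2$ with $H_1,H_2\in C_c^\infty(0,1)$.

**Step 3: conclusion.** The path (3) has score $t\dot\ell+O_1H_1+O_2H_2$. Indeed, each marginal transformation acts on root densities as a strongly continuous family of isometries of $L^2$. By (R2) this family is differentiable at $\sqrt c$, so the product rule applies.

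Let $F$ be the distribution function of $Z$, and let $z$ and $z-t$ be continuity points. Regularity and Step 1 give

$$
1-F(z-t)=\beta(t\dot\ell+h_k)\le\beta(t\dot\ell+h_k+b_k)\longrightarrow\beta(t\psi_+).
$$

By local asymptotic normality and the Neyman–Pearson lemma,

$$
\beta(t\psi_+)\le\Phi\big[\Phi^{-1}\{1-F(z)\}+t\sqrt{I_+}\big].
$$

Consequently $\Phi^{-1}\circ F$ is finite and Lipschitz with constant $\sqrt{I_+}$, and $g=F^{-1}\circ\Phi$ has the stated property. The variance bound follows from $\operatorname{Var}Z=\frac12E\{g(Z_0)-g(Z_0')\}^2$, with $Z_0'$ an independent copy of $Z_0$. The probability bound holds because $\{|g|\le z\}$ is an interval of length at most $2z\sqrt{I_+}$. ∎

### A.3 Verification of the conditions

Smoothness, positivity of $c$ and continuity of $C_1,C_2$ are immediate from the formulas. In each family the score is bounded, locally uniformly in $\theta$, by a multiple of a power of $1+|\log\{uv(1-u)(1-v)\}|$. The margins are uniform, so the Fisher information is finite and continuous. This gives differentiability in quadratic mean (van der Vaart 1998, Lemma 7.6).

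**Gaussian.** With $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, $\dot C$ is the bivariate normal density at $(x,y)$. Also $E(\ell_1^2\mid U=u)=\theta^2/\{(1-\theta^2)\varphi(x)^2\}$. The inequality $\min(\Phi,1-\Phi)\le M\varphi$ gives (R2), and it gives (R3) with $r$ proportional to $1/\varphi(x)$.

**Frank.** The density is smooth and positive on the closed square, so (R2) holds, as does (R3) with $r$ proportional to $1/\{u(1-u)\}$. For $\theta>0$ put $(x_1,\dots,x_4)=\theta\,(C,\ 1-u-v+C,\ u-C,\ v-C)$. The definition implies $(1-e^{-x_1})(1-e^{-x_2})=(e^{x_3}-1)(e^{x_4}-1)$. Logarithmic differentiation gives

$$
\sum_{j=1,2}\frac{x_j+\theta^2\dot C}{e^{x_j}-1}=\sum_{j=3,4}\frac{x_j-\theta^2\dot C}{1-e^{-x_j}}.
$$

Since $x/(e^x-1)<1<x/(1-e^{-x})$ for $x>0$, we have $\dot C>0$. Negative parameters follow from $C_{-\theta}(u,v)=u-C_\theta(u,1-v)$, and $\dot C_0=uv(1-u)(1-v)/2$. The conditions carry over to the mixture in Proposition 4.

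**Clayton and Gumbel.** Use the coordinates $x=\Psi^{-1}(u)$, $y=\Psi^{-1}(v)$ and $s=x+y$. The density of $(X,Y)$ is $f=\Psi''(s)$. Put $\lambda=\log\Psi''$ and $h=-\Psi''/\Psi'$. For Clayton, with $k=1/\theta$,

$$
\lambda'(s)=-\frac{k+2}{1+s},\qquad h(s)=\frac{k+1}{1+s}.
$$

For Gumbel, with $\alpha=1/\theta$,

$$
s\lambda'(s)=\alpha-2-\alpha s^\alpha+\frac{\alpha^2s^\alpha}{1-\alpha+\alpha s^\alpha},\qquad sh(s)=1-\alpha+\alpha s^\alpha. \tag{8}
$$

In both cases $\lambda''>0$, $h$ is decreasing and $|\lambda'|\le Mh$. Positivity of $\dot C$ reduces to strict superadditivity of $(1+x)\log(1+x)$ and of $x\log x$, respectively. Further,

$$
|\ell_1|=\frac{|\lambda'(s)+h(x)|}{|\Psi'(x)|}\le\frac{Mh(x)}{|\Psi'(x)|}\le\frac M{u(1-u)},
$$

which gives (R2).

For (R3), note that $C_2=\Psi'(s)/\Psi'(y)$. In the Clayton case, Bernoulli's inequality gives $1-C_2\le xh(s)$. In the Gumbel case,

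$$
1-C_2\le1-(y/s)^{1-\alpha}+s^\alpha-y^\alpha\le x/s+xs^{\alpha-1}\le Mxh(s).
$$

Since $h(s)C_2=|\Psi'(x)|c$, both give $C_2(1-C_2)\le Mx|\Psi'(x)|c$. Thus (R3) holds with $r(u)\,|du|$ proportional to $dx/x$.

### A.4 Proof of Theorem 3 for the Clayton and Gumbel families

Keep the preceding coordinates. Both are decreasing transformations, so supermodularity is preserved. Let $\mathcal A$ be the image of $\mathcal H$ under $A(x)=H\{\Psi(x)\}/\Psi'(x)$, with the transported norm. Then $O_1H=f^{-1}\partial_x(Af)$, and $O_1H+O_2H$ equals

$$
\eta_A=A'(x)+A'(y)+\lambda'(s)\{A(x)+A(y)\}.
$$

Put $\rho(s)=\theta^2\partial_\theta\lambda(s)$. Differentiating $\Psi''(x+y)=c\{\Psi(x),\Psi(y)\}\Psi'(x)\Psi'(y)$ in $\theta$ gives $\theta^{-2}\rho=\dot\ell+O_1H_0+O_2H_0$, where $H_0=\dot\Psi\circ\Psi^{-1}$. This function is a multiple of $u\log u$ for Clayton and of $u\log u\,\log(-\log u)$ for Gumbel, so $H_0\in\mathcal H$. By exchangeability,

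$$
\theta^2\ell^*=\rho+\eta_{A^*}\quad\text{for some }A^*\in\mathcal A.
$$

We bound $A^*$ by the positive-part argument familiar from Dirichlet forms. Define $\mathcal LA(x)=E\{\partial_x(\rho+\eta_A)\mid X=x\}$, where

$$
\partial_x(\rho+\eta_A)=\rho'(s)+A''(x)+\lambda'(s)A'(x)+\lambda''(s)\{A(x)+A(y)\}. \tag{9}
$$

**Lemma 5 (Comparison).** *Let $0<x_0\le\infty$ and let $\bar A\in\mathcal A$ be smooth on $(0,x_0)$. Suppose that the conditional mean of the absolute value of (9), for $A=\bar A$, is locally bounded there. If $\mathcal L\bar A\le0$ on $(0,x_0)$ and $A^*\le\bar A$ on $[x_0,\infty)$, then $A^*\le\bar A$ everywhere.*

*Proof.* Write $W=A^*-\bar A=W_+-W_-$. For nonnegative $G\in C_c^\infty(0,x_0)$, orthogonality of $\ell^*$ to $\mathcal T$ and integration by parts give

$$
\langle\eta_W,\eta_G\rangle=-\langle\rho+\eta_{\bar A},\eta_G\rangle=2E\{G(X)\,\mathcal L\bar A(X)\}\le0.
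$$

Such functions approximate $W_+$ in $\mathcal A$, so $\langle\eta_W,\eta_{W_+}\rangle\le0$.

For nonnegative $G,\tilde G\in C_c^\infty(0,\infty)$,

$$
\langle f^{-1}\partial_x\{G(x)f\},\,f^{-1}\partial_y\{\tilde G(y)f\}\rangle=-E\{\lambda''(X+Y)G(X)\tilde G(Y)\}\le0.
$$

By approximation, the terms of $\langle\eta_{W_-},\eta_{W_+}\rangle$ involving different coordinates are nonpositive. Those involving the same coordinate vanish. Therefore

$$
\|\eta_{W_+}\|^2=\langle\eta_W,\eta_{W_+}\rangle+\langle\eta_{W_-},\eta_{W_+}\rangle\le0,
$$

and $W_+=0$ by (7). ∎

**The Clayton family.** Put $S=1+x+y$ and $\kappa=k+2$. Here $\rho=\log S+\text{const}$ and $A^*(0)=0$. We first show that

$$
\limsup_{x\to\infty}A^*(x)/x^2\le0. \tag{10}
$$

Every $H\in\mathcal H$ is $o(\sqrt u)$ at zero, so $A^*(x)=o(x^{1+k/2})$. This proves (10) when $k\le2$.

When $k>2$, both $x$ and $x^2$ belong to $\mathcal A$. They correspond to $H=-ku(1-u^\theta)$ and $H=-ku^{1-\theta}(1-u^\theta)^2$. With $t=1+x$, direct calculation gives

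$$
\partial_x\eta_x=-\frac\kappa{S^2},\qquad \partial_x\eta_{x^2}=2+\kappa-\frac{2\kappa(x+t)}S+\frac{\kappa(x^2+t^2)}{S^2},
$$

and $E(S^{-j}\mid X=x)=(k+1)t^{-j}/(k+1+j)$. Hence, for $\delta>0$, the function $\mathcal L(\delta x^2)$ is bounded and tends to $-\delta(k-1)(k+4)/(k+3)<0$ at infinity. Adding $Kx$ lowers it by a positive multiple of $K/t^2$. For large $K$ we thus have $\mathcal L(\delta x^2+Kx)\le0$ everywhere, and Lemma 5 gives $A^*\le\delta x^2+Kx$. Since $\delta$ is arbitrary, (10) follows.

Now suppose that $\ell^*$ is supermodular, and put $B=\kappa A^*$. The mixed derivative of $\rho+\eta_{A^*}$ is the $x$-derivative of

$$
S^{-2}\big[B(x)+B(y)+\{1-B'(y)\}S\big].
$$

For almost every $y$, this expression is therefore nondecreasing in $x$. By (10) it is nonpositive, so

$$
B(x)+B(y)\le\{B'(y)-1\}(1+x+y)\qquad(x\ge0). \tag{11}
$$

At $x=0$, (11) says that $\{B(y)/(1+y)\}'\ge1/(1+y)$. Hence $B(y)\ge(1+y)\log(1+y)$. But for one fixed $y$, (11) gives $B(x)\le M(1+x)$. This contradiction proves part 2.

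**The Gumbel family.** Every $H\in\mathcal H$ satisfies $|H(u)|\le M\sqrt{u(1-u)}$. Thus

$$
|A^*(x)|\le M_0x^{1-\alpha/2}\quad(x\le1),\qquad|\Psi'A^*|\le M\sqrt\Psi. \tag{12}
$$

From (8) and $s\rho'=-\partial_\alpha(s\lambda')$ we have, for all $s>0$,

$$
|s\rho'+1|\le Ms^\alpha(1+|\log s|),\qquad|(s\lambda')'|\le Ms^{\alpha-1},\qquad s|\lambda'|+s^2\lambda''\le M(1+s^\alpha). \tag{13}
$$

For $\delta,x_0\in(0,1)$, let $K=M_0x_0^{-\alpha/2}$ and define

$$
A_1(x)=\delta x\log(x/x_0)+Kx,\qquad R=(A^*-A_1)_+\mathbf 1_{[1,\infty)},\qquad\bar A=A_1+R.
$$

By (12), $A_1\ge A^*$ on $[x_0,1]$. Hence $\bar A\in\mathcal A$, $\bar A\ge A^*$ on $[x_0,\infty)$, and $0\le R\le|A^*|$. We bound the three contributions to $x\mathcal L\bar A(x)$ for $x<x_0$. Below, $o(1)$ is uniform in such $x$ as $x_0\to0$.

First, $P(Y>x\mid X=x)=\Psi'(2x)/\Psi'(x)\le2^{\alpha-1}$. By (13),

$$
xE\{\rho'(x+Y)\mid X=x\}\le-\tfrac12(1-2^{\alpha-1})+o(1).
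$$

Second,

$$
\partial_x\eta_{A_1}=\delta\{1/x+\lambda'(s)+\lambda''(s)\,y\log(y/x)\}+\{K+\delta\log(x/x_0)\}(s\lambda')'.
$$

The function $z|\log z|(1+z)^{\alpha-2}$ is bounded on $(0,\infty)$. Taking $z=y/x$ and using (13), we get $x\,\partial_x\eta_{A_1}\le M\delta+Mx_0^{\alpha/2}$, with $M$ independent of $\delta$ and $x_0$.

Third, $\partial_x\eta_R=\lambda''(s)R(y)$. For $y\ge1$, $\lambda''(s)$ is bounded and $\Psi''(x+y)\le\Psi''(y)\le|\Psi'(y)|$. By (12), the conditional mean of this term is at most $M\int_1^\infty\sqrt\Psi<\infty$.

Altogether,

$$
x\mathcal L\bar A(x)\le-\tfrac12(1-2^{\alpha-1})+M\delta+o(1).
$$

Choose $\delta$ and then $x_0$ so that this is negative. Lemma 5 gives $A^*\le A_1$ on $(0,x_0)$, so $A^*(x)/x\to-\infty$ as $x\to0$.

If $\ell^*$ were supermodular, then almost everywhere

$$
\rho''(s)+\lambda''(s)\{A^{*\prime}(x)+A^{*\prime}(y)\}+\lambda'''(s)\{A^*(x)+A^*(y)\}\ge0.
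$$

Fix $y>0$ for which this holds for almost every $x$. Since $\lambda''>0$ on $[y,y+1]$, it follows that $A^{*\prime}\ge-M$ on $(0,1)$. As $A^*(0+)=0$, this gives $A^*(x)\ge-Mx$, a contradiction. Part 3 is proved. ∎

### A.5 Proof of Theorem 3 for the Frank family

At $\theta=0$, $\ell^*=(1-2u)(1-2v)/2$ is supermodular. The relation $\ell^*_{-\theta}(u,v)=-\ell^*_\theta(u,1-v)$ reduces the remaining cases to $\theta>0$.

**Step 1: a positivity criterion.** The density is $c=\theta(1-e^{-\theta})^{-1}e^{\theta(2C-u-v)}$. Hence

$$
\ell_j=\theta(2C_j-1),\qquad\partial_u\partial_v\ell=2\theta c.
$$

The second identity is Liouville's equation, known for this density (Starr 2009; Sukeda and Sei 2024). Since $C_1(u,V)$ is uniform given $U=u$, the conditional mean and variance of $\ell_1$ are $0$ and $\theta^2/3$.

Write $OA=O_1A+O_2A$, now allowing nonzero boundary values of $A$. Liouville's equation yields $\partial_u\partial_vOA=2\theta c\,OA$ and $\partial_u\partial_v\dot\ell=2c(1+\theta\dot\ell)$. By exchangeability, $\ell^*=\dot\ell+OH^*$ for some $H^*\in\mathcal H$. Therefore

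$$
\partial_u\partial_v\ell^*=2c\,\xi,\qquad\xi=1+\theta\ell^*,
$$

and we must decide when $\xi\ge0$.

**Step 2: a variational problem.** Write $\theta C=-\log\{1-g(u)g(v)\}$ with $g(u)=(1-e^{-\theta u})/\sqrt{1-e^{-\theta}}$. Then $\partial_\theta(\theta C)=C_1A_0(u)+C_2A_0(v)$, where

$$
A_0(u)=\frac{\theta\dot g(u)}{g'(u)}=u-\frac{e^{\theta u}-1}{2(e^\theta-1)}.
$$

Taking mixed derivatives gives $1+\theta\dot\ell=OA_0$. By radial symmetry, the same identity holds with $A_0$ replaced by $\{A_0(u)-A_0(1-u)\}/2$, which equals $-1/4$ at $0$ and $1/4$ at $1$. Thus $\xi=OA$, where $A$ minimizes $\|OA\|^2$ subject to these boundary values. The minimizer is unique by (7), and so it is odd about $1/2$.

For any such odd function, write $A(\frac12+z)=B(z)/4$, so that $B(0)=0$ and $B(\frac12)=1$. We have $\|O_1A\|^2=\int_0^1(A'^2+\theta^2A^2/3)$. Integration by parts, with $c(0,0)+c(0,1)=\theta\coth(\theta/2)$, gives

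$$
\langle O_1A,O_2A\rangle=\frac\theta8\coth\frac\theta2-2\theta\iint c^2A(u)A(v)\,du\,dv.
$$

Hence $4\|OA\|^2=\theta\coth(\theta/2)+Q_\theta(B)$, where, with all integrals over $[0,\frac12]$,

$$
Q_\theta(B)=\int\Big(B'^2+\frac{\theta^2}3B^2\Big)-2\theta\iint D(z,w)B(z)B(w)\,dz\,dw,
$$

$$
D(z,w)=c(\tfrac12+z,\tfrac12+w)^2-c(\tfrac12+z,\tfrac12-w)^2.
$$

Let $q(\theta)$ be the minimum of $Q_\theta$. Since $\|\xi\|^2=1+\theta^2I^*$,

$$
4(1+\theta^2I^*)=\theta\coth(\theta/2)+q(\theta). \tag{14}
$$

Thus (4) is the equation $q(\theta)=\theta$. By (7), $Q_\theta$ is coercive on functions vanishing at both endpoints. It depends smoothly on $\theta$, and so do its minimizer and $q$.

**Step 3: the kernel.** Put $t=\theta/4$, $x=\theta z/2$, $y=\theta w/2$ and $\varrho=\tanh x\tanh y/\tanh t$. Then

$$
c(\tfrac12+z,\tfrac12\pm w)=\frac{t\coth t}{\cosh^2x\cosh^2y\,(1\mp\varrho)^2},\qquad D=\frac{8t^2\coth^2t\;\varrho(1+\varrho^2)}{\cosh^4x\cosh^4y\,(1-\varrho^2)^4}\ge0.
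$$

We claim that, for $z,w\in(0,\frac12]$,

$$
D>4\theta zw\quad(\theta\le2.4),\qquad\dot D\ge0\quad(\theta\le2). \tag{15}
$$

Let $p_1=\tanh^2x/\tanh^2t$ and $p_2=\tanh^2y/\tanh^2t$. Both lie in $[0,1]$, so $p_1+p_2\le1+p_1p_2$. This is equivalent to $\cosh^2x\cosh^2y\,(1-\varrho^2)\le\cosh^2t$. Concavity of $\tanh$ gives $\varrho\ge4zw\tanh t$. Hence $D\ge8\theta zw/\cosh^4t$, and $\cosh^4(0.6)<2$ proves the first claim.

For the second, let $e(x)=2x/\sinh2x$, which decreases from $1$. Then

$$
\frac{\theta\dot D}D=2-2e(t)-4x\tanh x-4y\tanh y+\{e(x)+e(y)-e(t)\}\Big(1+\frac{2\varrho^2}{1+\varrho^2}+\frac{8\varrho^2}{1-\varrho^2}\Big).
$$

Since $x/\tanh x$ increases, $x\tanh x+y\tanh y\le(1+p_1p_2)\,t\tanh t$. The last product in the display is at least $e(t)(1+8p_1p_2\tanh^2t)$. Therefore

$$
\frac{\theta\dot D}D\ge\{2-e(t)-4t\tanh t\}+4p_1p_2\,t\tanh t\,\Big(\frac2{\cosh^2t}-1\Big).
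$$

Both terms are nonnegative for $t\le1/2$, which proves (15).

**Step 4: $\xi\ge0$ if and only if $q\ge\theta$.** Let $B$ be the minimizer. Since $D\ge0$, we have $Q_\theta(|B|)\le Q_\theta(B)$, so $B\ge0$ by uniqueness. The Euler–Lagrange equation is

$$
B''(z)=\frac{\theta^2}3B(z)-2\theta\int D(z,w)B(w)\,dw.
$$

Multiplying by $B$ and integrating gives $q=B'(\frac12)$. The function

$$
\xi=A'(u)+A'(v)+\ell_1A(u)+\ell_2A(v)
$$

is continuous on the closed square, and $\xi(0,1)=(q-\theta)/2$. This proves necessity.

Conversely, $B''\le\theta^2B$, so $e^{\theta z}(B'-\theta B)$ is nonincreasing. If $q\ge\theta$, it is nonnegative at $z=\frac12$, and hence

$$
B'\ge\theta B\quad\text{on }[0,\tfrac12]. \tag{16}
$$

Then $A'\ge\theta|A|$ on $[0,1]$. Since $|\ell_j|\le\theta$, we obtain $\xi\ge0$.

**Step 5: the threshold.** For $0<\theta\le1.59$ we have $\theta<2(1-e^{-\theta})$, so (14) gives $q>\theta$.

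For $\theta\ge2.4$, take a trial function proportional to $\sinh(\theta z/\sqrt3)$ and drop the double integral. This gives

$$
q\le\frac\theta{\sqrt3}\coth\frac\theta{2\sqrt3}<\theta.
$$

For $2\le\theta\le2.4$, the trial function $2z$ and (15) give

$$
q<2+\theta^2/18-32\theta^2/24^2=2\le\theta.
$$

Finally, suppose that $q(\theta)\ge\theta$, so that $\theta<2$. Differentiating $Q_\theta/\theta$ at the minimizer and using (15) and (16), we find

$$
\Big(\frac q\theta\Big)'=-\frac1{\theta^2}\int B'^2+\frac13\int B^2-2\iint\dot D(z,w)B(z)B(w)\,dz\,dw\le-\frac23\int B^2<0.
$$

Thus $q/\theta$ has negative derivative wherever it is at least one. It follows that $\{\theta>0:q\ge\theta\}=(0,\theta_F]$ with $1.59<\theta_F<2$, and that $q=\theta$ only at $\theta_F$. This proves part 4. ∎

### A.6 Proof of Proposition 4

Since $I_+\le I^*$, it suffices to treat large $\theta$. In this proof all constants are absolute. The symbols $C$ and $c$ refer to the Frank component, while norms and scores refer to the mixture, whose density is $c^\varepsilon=(1-\varepsilon)c+\varepsilon$.

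With $z=\theta(v-u)$ and $m=(u+v)/2$,

$$
c=\theta(1-e^{-\theta})/\Delta^2,\qquad\Delta=2\cosh(z/2)-e^{-\theta m}-e^{-\theta(1-m)}. \tag{17}
$$

We have $(1-e^{-\theta})\cosh(z/2)\le\Delta\le2\cosh(z/2)$ and $|\theta\dot\Delta|\le(|z|+1)\cosh(z/2)$. Hence $c\le M\theta e^{-|z|}$ and $|\dot c|\le Me^{-|z|/2}$.

**An upper bound for $I_+$.** Suppose that $u\le v$ and $u+v\le1$. The identities $\dot C=\int_0^u\int_0^v\dot c=-\int_0^u\int_v^1\dot c$ give

$$
\theta^2\dot C\le M\min\big[\theta^2uv,\ e^{-\theta(v-u)/2}\min(\theta u,1)\min\{\theta(1-v),1\}\big].
$$

Let $b(u)=\min(\theta u,1-u)$. The right side is at most $Mb(u)b(v)$. For $v\le3/4$, use the first entry of the minimum when $\theta v\le1$ and the second otherwise. For $v>3/4$, use the second entry and $v-u>1/2$. By symmetry, on the whole square,

$$
\dot C\le G:=M\theta^{-2}\{b(u)b(v)+b(1-u)b(1-v)\}.
$$

The function $G$ vanishes on the boundary. With $s=\partial_u\partial_vG/c^\varepsilon$, (6) gives $\int(1-\varepsilon)\dot C\,d\nu\le\int G\,d\nu=\langle s,\psi_\nu\rangle$ for every finite $\nu$. By Theorem 1, $I_+\le\|s\|^2$.

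Now $b'=\theta$ on $[0,1/(\theta+1)]$ and $b'=-1$ elsewhere. By (17), $c^\varepsilon\ge\theta/M$ on $[0,1/(\theta+1)]^2$, and $c^\varepsilon\ge\varepsilon$ everywhere. Integrating over this corner, the two adjacent strips and the rest, and using radial symmetry for the second term of $G$, we get

$$
I_+\le M\theta^{-4}(\theta+\theta/\varepsilon+1/\varepsilon)\le M/(\varepsilon\theta^3).
$$

**A lower bound for $I^*$.** Fix a nonzero smooth even function $\omega$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $J=\omega\{\theta(v-u)\}$ and

$$
\psi=J-W(u)-W(v),\qquad W(u)=\int_0^uE(\partial_uJ\mid U=u')\,du'.
$$

Then $E(\partial_u\psi\mid U)=E(\partial_v\psi\mid V)=0$, so $\psi\perp\mathcal T$ by integration by parts.

Let $d(u)=\min(u,1-u)$ and $g(z)=\{2\cosh(z/2)\}^{-2}$. For $|z|\le1$, (17) gives $c=\theta\{g(z)+O(e^{-\theta d(u)})\}$. If $d(u)\ge1/\theta$, the terms $\theta g(z)$ and $\varepsilon$ contribute nothing to $W'(u)$, because $\omega'$ is odd. Thus $|W'(u)|\le M\theta e^{-\theta d(u)}$. The same bound is immediate when $d(u)<1/\theta$. Hence $|\psi|\le M$.

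The margins of $\dot c$ vanish, and $\dot c(u,u+z/\theta)\to\{zg(z)\}'$ for fixed $u$ and $z$. By dominated convergence, as $\theta\to\infty$,

$$
\frac{\theta\langle\psi,\dot\ell\rangle}{1-\varepsilon}=\theta\iint J\dot c\,du\,dv\longrightarrow-\int z\omega'(z)g(z)\,dz>0.
$$

Therefore $I^*\ge\langle\psi,\dot\ell\rangle^2/\|\psi\|^2\ge1/(M\theta^2)$ for large $\theta$. Dividing the two bounds completes the proof. ∎
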